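# Exact Threshold-Disjunctive Bounds for Γ-Robust Multiple-Choice Knapsack Problems in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under budgeted uncertainty, a multiple-choice knapsack problem with $K$ options splits into $B\le K+1$ ordinary problems, one per protection threshold. The largest of their LP values bounds the robust optimum. Enumeration finds this bound in $O(BK)$ time, and the recent group-envelope search is also quadratic in the worst case. We compute the bound exactly, with a dual certificate for every threshold, in $\widetilde O(K+K^{4/5}B^{2/5})\le\widetilde O(K^{6/5})$ expected time. Group sizes, budgets, and real coefficients are unrestricted, and a deterministic version is given for integer data. We also bound the running time in terms of the number of planar halving lines. If the recently announced almost-linear bound on that number holds, the running time is $K^{1+o(1)}$.

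**Keywords:** robust optimization; multiple-choice knapsack; parametric linear programming; levels in arrangements.

## 1 Introduction

A binary problem with one budget-uncertain constraint is a union of nominal problems indexed by a scalar threshold (Bertsimas and Sim, 2003). For the robust multiple-choice knapsack problem (MCKP), the largest LP value in this family, denoted $M$, is a strong upper bound. It exceeds the integer optimum by at most the value range of one group (Shao, 2026a). Its drawback is cost, since there can be as many thresholds as options.

Shao (2026b) evaluates one Lagrange multiplier at all thresholds in near-linear time. Optimizing that multiplier gives an interval bound that dominates the group-clique relaxation of Büsing et al. (2023). A common multiplier leaves a minimax gap, however, and closing the gap by interval splitting can require solving every LP.

This paper removes the gap by giving each threshold its own multiplier. With $K$ options and $B$ thresholds, it computes $M$ and all these multipliers in $\widetilde O(K+K^{4/5}B^{2/5})$ expected time. To our knowledge, this is the first subquadratic worst-case bound for $M$. On any set of at most $\sqrt K$ thresholds, the exact maximum costs as much as one group-envelope evaluation, up to logarithmic factors.

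The method fixes a target value and follows the cheapest fractional selection attaining it as the threshold grows. This selection consists of upgrades, taken in order of cost per unit of value. The slope of an upgrade's unit cost is zero or plus or minus the reciprocal of its value. This relation turns a weighted selection problem into unweighted problems whose ranks change little in total.

There are four contributions. First, $O(K)$ upgrades describe the whole LP family, however large the groups are. Second, the number of selected upgrades of each nonzero slope sign has total variation $O(K)$. Third, two bounds limit how often upgrades enter and leave the selection. One is unconditional, and the other transfers halving-line bounds to lines that appear and disappear. Fourth, a blockwise algorithm converts these bounds into running time. Theorem 12 states the result.

The model, the target $M$, and the computation of the feasible thresholds are taken from Shao (2026a,b). The $\widetilde O(K^{6/5})$ bound otherwise uses only classical tools. The almost-linear bound depends on one announced result, isolated in Section 2.3.

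## 2 Robust MCKP and prior-art boundary

### 2.1 The threshold family

Group $i\in\{1,\dots,n\}$ has a finite nonempty option set $J_i$, and $K:=\sum_i|J_i|$. Option $(i,j)$ has value $v_{ij}\in\mathbb R$, nominal slack $a_{ij}\in\mathbb R$, and deviation $d_{ij}\ge0$. Fix $\Gamma\in\{0,\dots,n\}$. A choice of one option per group is robust feasible if its total nominal slack is at least the sum of its $\Gamma$ largest deviations. The objective is to maximize total value.

Let $b_0<\dots<b_{B-1}$ be the distinct numbers among $0$ and the $d_{ij}$. For real $\theta$, put $r_{ij}(\theta):=a_{ij}-[d_{ij}-\theta]_+$. A binary selection $x$ is robust feasible exactly when $\sum_{i,j} r_{ij}(b_k)x_{ij}\ge\Gamma b_k$ for some $k$. The relaxation at threshold $\theta$ is

$$
L(\theta):=\max\Big\{\sum_{i,j}v_{ij}x_{ij}:\ \sum_{i,j}r_{ij}(\theta)x_{ij}\ge\Gamma\theta,\ \ \sum_jx_{ij}=1\ \ \forall i,\ \ x\ge0\Big\}.
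$$

It is feasible if and only if $C(\theta):=\sum_i\max_jr_{ij}(\theta)-\Gamma\theta\ge0$. Let $\mathcal F:=\{k:C(b_k)\ge0\}$. If $\mathcal F$ is empty, the robust problem is infeasible. For nonempty $I\subseteq\mathcal F$, define

$$
M(I):=\max_{k\in I}L(b_k),\qquad M:=M(\mathcal F).
$$

For $\lambda\ge0$, weak duality gives

$$
L(\theta)\le D(\lambda,\theta):=\sum_i\max_j\{v_{ij}+\lambda r_{ij}(\theta)\}-\lambda\Gamma\theta .
$$

The group-envelope bound is $U(I):=\inf_{\lambda\ge0}\max_{k\in I}D(\lambda,b_k)\ge M(I)$.

Running times count arithmetic operations and comparisons, as in Shao (2026b). The notation $\widetilde O$ hides a fixed power of $\log(2K)$.

### 2.2 Prior-art boundary

Table 1 lists the closest results and the ideas borrowed from them.

**Table 1.** Earlier work and its role here.

| Stream | Established result | Role here |
|---|---|---|
| Fixed MCKP LP (Sinha and Zoltners, 1979; Dyer, 1984) | Greedy hull upgrades; $O(K)$ time per LP | Gives the $O(BK)$ baseline |
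| Threshold filtering and branching (Lee and Kwon, 2014; Büsing et al., 2023) | Fewer nominal subproblems | Same goal, without a subquadratic bound for $M$ |
| Group envelopes (Shao, 2026b) | One common multiplier in $O(B+K\log(B+1))$ time | $U(I)$ is replaced by the exact value $M(I)$ |
| Parametric weights (Holzhauser and Krumke, 2017) | Greedy solutions viewed as levels, with quadratically many changes | Same geometric view, with a linear bound on rank variation |
| Levels (Agarwal et al., 1998; Dey, 1998) | Concave chains and crossing counts | Lemma 7 adapts Dey's argument |
| Approximate levels (Edelsbrunner and Welzl, 1986; Agarwal et al., 2002) | Simplification within a band of levels | Source of the idea behind Lemma 6 |
| Range searching (Matoušek, 1992; Chan and Zheng, 2022) | Exponent $4/3$ for equally many points and halfplanes | Applied only to small subsets |
| Cores (Balas and Zemel, 1980; Pisinger, 1995) | Restriction to items near the critical ratio | One expanding core serves a block of thresholds |

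The following instance shows that the minimax gap can persist on every interval.

**Proposition 1 (Worst case for a common multiplier).** *For every $m\ge1$ there is an instance with $K=m+5$ and $B=m+1$ in which $L(b_k)=1$ for all $k$, while $U(I)\ge4/3$ whenever $|I|\ge2$.*

*Proof.* Take $\Gamma=1$ and $b_k=2^m-2^{m-k}$ for $0\le k\le m$. Two groups each have the options $(v,a,d)=(0,0,0)$ and $(1,-1,b_m)$. A third has the options $(0,2^m,b_k)$, $0\le k\le m$. Then
$$D(\lambda,b_k)=2[1-\lambda2^{m-k}]_++\lambda2^{m-k}=1+|1-\lambda2^{m-k}|,$$
so $L(b_k)=1$ by LP duality. Two numbers with ratio at least $2$ cannot both lie in $(2/3,4/3)$. ∎

With tolerance below $1/3$, the interval search of Shao (2026b) therefore solves all $B$ LPs on this instance and takes $\Omega(K^2)$ time.

### 2.3 Cited tools

We use the following results.

- **(T1)** One MCKP LP is solvable in $O(K)$ time (Dyer, 1984). The set $\mathcal F$ is computable in $O(K\log(2K))$ time (Shao, 2026b, Theorem 5).
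- **(T2)** A straight-line drawing of a simple graph with at most $N$ vertices and $S\ge4N$ edges has at least $S^3/(64N^2)$ crossing pairs of edges (the crossing lemma; Ajtai et al., 1982).
- **(T3)** A set of $\mu$ weighted points in the plane can be preprocessed deterministically in $O(\mu\log\mu)$ time and linear space so that the total weight in a query halfplane is found in $O(\sqrt\mu\log^{O(1)}\mu)$ time (Matoušek, 1992).
- **(T4)** The upper and lower envelopes of a set of lines support insertion, deletion, and evaluation in deterministic polylogarithmic time (Overmars and van Leeuwen, 1981).

An arrangement of nonvertical lines is *simple* if no two are parallel and no three are concurrent. The *level* of a vertex is the number of lines strictly below it. Let $g(N)\ge1$ be the least number such that every simple arrangement of $N'\le N$ lines has at most $g(N)N'$ vertices of any one level. Adding at most $N'$ lines above or below all vertices makes any given level the middle one. Hence the statement that $N$ planar points in general position have at most $N^{1+o(1)}$ halving lines is equivalent, by duality, to

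$$g(N)=N^{o(1)}.\tag{HL}$$

Dey (1998) proved $g(N)=O(N^{1/3})$, and OpenAI (2026) obtained a power saving. Gu (2026) has announced (HL). We have not verified that proof, so (HL) appears as an explicit hypothesis wherever it is used.

## 3 A greedy test over the threshold family

Number the options of each group by nondecreasing value, and define

$$
H(t,\theta):=\sum_i\max_j\{tv_{ij}+r_{ij}(\theta)\}-\Gamma\theta\qquad(t,\theta\in\mathbb R).
$$

Then $H(0,\theta)=C(\theta)$, and $D(1/t,\theta)=H(t,\theta)/t$ for $t>0$.

The *winner* of group $i$ at $(t,\theta)$ is the smallest maximizing index. An option is *exposed* at $\theta$ if it wins for some $t$. The exposed options correspond one-to-one to the linear pieces of the group maximum as a function of $t$. Their values therefore increase strictly from $\min_jv_{ij}$ to $\max_jv_{ij}$.

**Lemma 2 (Exposure intervals).** *The set of thresholds at which option $(i,j)$ is exposed is empty or an interval containing $d_{ij}$.*

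*Proof.* The function $r_{ij}$ has slope $1$ before $d_{ij}$ and slope $0$ after it. Every $r_{ij'}$ has slopes in $\{0,1\}$. Thus $r_{ij}-r_{ij'}$ does not decrease as $\theta$ moves toward $d_{ij}$ from either side. Such a move preserves every weak or strict inequality that makes $j$ the winner at a given $t$. ∎

Mark each exposed option with $\chi=1$ if $d_{ij}>\theta$ and with $\chi=0$ otherwise. An *upgrade* $e$ at $\theta$ is a pair of consecutive marked exposed options $(j,\chi),(j',\chi')$ of one group, with $j<j'$. Let $E(\theta)$ be the set of upgrades. The *width*, *cost*, and *price* of $e$ are

$$
w_e:=v_{ij'}-v_{ij}>0,\qquad c_e(\theta):=a_{ij}-\chi(d_{ij}-\theta)-a_{ij'}+\chi'(d_{ij'}-\theta),\qquad \tau_e(\theta):=c_e(\theta)/w_e .
$$

The function $c_e$ is affine with slope $\sigma_e:=\chi-\chi'\in\{-1,0,1\}$. It equals $r_{ij}(\theta)-r_{ij'}(\theta)$ when $e\in E(\theta)$. Call $e$ *static* if $\sigma_e=0$ and *moving* otherwise.

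Put $V:=\sum_i\min_jv_{ij}$ and $W:=\sum_i\max_jv_{ij}-V$, so that $E(\theta)$ always has total width $W$. Define the continuous function
$$R(\theta):=\sum_i\max\{r_{ij}(\theta):v_{ij}=\min\nolimits_{j'}v_{ij'}\}-\Gamma\theta .$$
The maximum for group $i$ is attained by its first exposed option. The prices of a group's upgrades are the breakpoints in $t$ of the group maximum, and their widths are its slope jumps. Therefore

$$
H(t,\theta)=tV+R(\theta)+\sum_{e\in E(\theta)}w_e[t-\tau_e(\theta)]_+ .\tag{1}
$$

From now on, fix a nonempty $I\subseteq\mathcal F$ with thresholds $\theta_1<\dots<\theta_q$. Note that $q\le K+1$. A *record* is an upgrade together with a maximal run of indices $l$ for which it belongs to $E(\theta_l)$. The record is *alive* at those indices.

**Proposition 3 (Linear description).** *Along any finite increasing sequence of real thresholds, the symmetric differences between consecutive sets $E(\theta)$ have total size at most $12K$. There are at most $6K$ records. The records and all values $R(\theta_l)$ can be computed deterministically in $\widetilde O(K)$ time.*

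*Proof.* By Lemma 2, each of the $2K$ marked options is present on an interval. Start and end with empty lists. Then each marked option enters its group's sorted list at most once and leaves it at most once. Each such operation creates or destroys at most three adjacent pairs in total. This gives at most $12K$ changes, of which each record uses two.

To test exposure, build for each group a two-dimensional range tree on the points $(j,d_{ij})$. For every canonical subset, store the upper envelopes of the lines $tv_{ij}+a_{ij}$ and of the lines $tv_{ij}+a_{ij}-d_{ij}$. Given $j$ and $\theta$, classify the competitors $j'$ by whether $j'<j$ and whether $d_{ij'}\le\theta$. These classes are unions of polylogarithmically many canonical subsets.

The best score in such a subset is either its first envelope or its second envelope plus $\theta$. The set of $t$ on which $j$ beats this score, strictly for $j'<j$ and weakly for $j'>j$, is an interval found by binary search. Option $j$ is exposed exactly when these intervals intersect.

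By Lemma 2, one binary search on each side of $d_{ij}$ now finds all indices $l$ at which $j$ is exposed. A sweep over $l$ maintains the sorted lists, their adjacent pairs, and the affine expression for $R$ given by their first elements. ∎

For $0\le z\le W$, a *greedy filling* at $\theta$ is a vector $y\in[0,1]^{E(\theta)}$ obtained by taking upgrades in nondecreasing price order until $\sum_ew_ey_e=z$. Ties may be broken arbitrarily. Prices increase strictly along each group's chain. A greedy filling therefore describes a fractional selection with value $V+z$ and resource slack $R(\theta)-\sum_ec_e(\theta)y_e$.

Give the records distinct integer labels. Let $\prec_l$ order the records alive at $l$ by price at $\theta_l$, and then by label. For $0\le z<W$, the *critical record* $e_l$ is the first record at which the cumulative width exceeds $z$. Let $X_l$ be the set of its predecessors, let $t_l:=\tau_{e_l}(\theta_l)$, and let $F_l$ be the cost of the corresponding greedy filling.

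**Proposition 4 (Exact cutoff test).** *If $t_l>0$ and $F_l\ge R(\theta_l)$, then*
$$L(\theta_l)\le D(1/t_l,\theta_l)=V+z+\frac{R(\theta_l)-F_l}{t_l}\le V+z .$$
*Otherwise $L(\theta_l)>V+z$.*

*Proof.* The filling takes all upgrades with price below $t_l$ and none with price above it. Hence (1) gives $H(t_l,\theta_l)=t_l(V+z)+R(\theta_l)-F_l$, which proves the first claim.

If $F_l<R(\theta_l)$, slightly more of $e_l$ can be taken without losing feasibility. If $t_l\le0$, take all upgrades of nonpositive price. Their width exceeds $z$, and by (1) the resulting slack is $H(0,\theta_l)=C(\theta_l)\ge0$. ∎

## 4 Stability of the greedy fillings

Throughout this section, $z\in[0,W)$ is fixed.

### 4.1 Variation of the rank

For $\sigma\in\{-1,1\}$, let $X_l^\sigma:=\{e\in X_l:\sigma_e=\sigma\}$. One wide upgrade can displace many narrow ones, so $|X_l^\sigma|$ can jump by a large amount. Such jumps are limited in total because displacements act in only one direction.

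**Theorem 5 (Linear rank variation).** *For each $\sigma\in\{-1,1\}$,*
$$\sum_{l<q}\big||X_{l+1}^\sigma|-|X_l^\sigma|\big|\le26K.$$

*Proof.* Put $\psi(u)=\max\{u,0\}$ if $\sigma=1$, and $\psi(u)=\min\{u,0\}$ if $\sigma=-1$. In both cases $\psi$ is nondecreasing. Since $\tau_e$ has slope $\tau_e'=\sigma_e/w_e$,

$$
\Phi(y):=\sigma\sum_{e:\sigma_e=\sigma}y_e=\sum_ew_ey_e\,\psi(\tau_e').\tag{2}
$$

Call a real threshold *special* if $E(\cdot)$ is not locally constant there, or if two nonidentical price functions meet there. There are finitely many special thresholds. Refine $\theta_1,\dots,\theta_q$ so that it includes all those in $[\theta_1,\theta_q]$ and no two consecutive terms are special. Choose any greedy filling at each added point.

Consider two consecutive terms $\alpha,\beta$, named so that $\beta$ is not special. Either may be the larger. Let $y^\alpha,y^\beta$ be their fillings, and put $\delta:=|E(\alpha)\triangle E(\beta)|$. Partition $E(\alpha)\cup E(\beta)$ into classes by price at $\alpha$.

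The set $E(\cdot)$ equals $E(\beta)$ strictly between $\alpha$ and $\beta$. By continuity, (1) therefore holds at $\alpha$ with either $E(\alpha)$ or $E(\beta)$. Comparing slope jumps in $t$ shows that each class has the same total width in both sets. No two price functions in different classes meet between $\alpha$ and $\beta$, inclusive. Thus both fillings take the classes in the same order and use the same width from each class.

Define $\tilde y\in[0,1]^{E(\beta)}$ as follows. On $E(\alpha)\cap E(\beta)$, copy $y^\alpha$. In each class, distribute the width that $y^\alpha$ uses from $E(\alpha)\setminus E(\beta)$ over $E(\beta)\setminus E(\alpha)$. This is possible because these two parts of the class have equal total width. By the first expression in (2), $|\Phi(\tilde y)-\Phi(y^\alpha)|\le\delta$.

If $\beta>\alpha$, then $y^\beta$ fills each class in nondecreasing slope order. By the second expression in (2), it minimizes $\Phi$ among vectors using the same width from each class. Hence $\Phi(y^\beta)\le\Phi(\tilde y)\le\Phi(y^\alpha)+\delta$.

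If $\beta<\alpha$, the order within each class is reversed, so $\Phi(y^\beta)\ge\Phi(\tilde y)\ge\Phi(y^\alpha)-\delta$. In both cases, $\Phi$ rises by at most $\delta$ from the smaller threshold to the larger.

By Proposition 3, the total rise is at most $12K$. The values of $\Phi$ lie in an interval of length $K$, so its total variation is at most $25K$. Deleting the added points does not increase the variation. Finally, $|X_l^\sigma|$ is the integer part of $\sigma\Phi$ at $\theta_l$, and rounding adds at most $q-1\le K$. ∎

### 4.2 Lines with limited lifetimes

Fix $\sigma\in\{-1,1\}$, put $N:=26K$, and regard the price functions of the records with $\sigma_e=\sigma$ as lines. For the analysis only, add to each intercept a tiny positive multiple of its label, and then apply a much smaller generic perturbation. The orders $\prec_l$ are preserved and become strict orders by height. The arrangement is simple, and its vertices have distinct abscissas, all different from the $\theta_l$.

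Sweep $\theta$ from $\theta_1$ to $\theta_q$. Maintain the alive lines in bottom-to-top order and an integer $\kappa$, initially $|X_1^\sigma|$. There are two kinds of steps.

- A *swap* exchanges two adjacent lines where they cross.
- An *update* deletes one line, inserts one line, or changes $\kappa$ by one.

Updates are performed on arrival at each $\theta_l$, to reach the correct alive set and $\kappa=|X_l^\sigma|$. By Proposition 3 and Theorem 5, there are at most $N$ lines and at most $3N$ updates.

The *position* $\pi$ of an alive line is its rank minus $\kappa$, where the lowest line has rank one. After the updates at $\theta_l$, the lines with $\pi\le0$ form $X_l^\sigma$. A step changes each surviving line's position by at most one.

A swap of positions $o$ and $o+1$ has *offset* $o$. A *piece* is a run of consecutive steps. Let $S_h(P)$ count the swaps in piece $P$ with offset in $[-h,h]$, and let $S_h$ be this count for the whole sweep. Below, $h$ is a positive integer.

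**Lemma 6 (Lines near the cut).** *In a piece $P$ with at most $h$ updates, at most $8h+2S_{3h}(P)/h$ lines ever satisfy $|\pi|\le h$.*

*Proof.* At most $h$ lines are inserted or deleted, and at most $6h+1$ lines start with $|\pi|\le3h$. Any other line that reaches $|\pi|\le h$ passes between positions $o$ and $o+1$ for at least $2h$ values $o\in[-3h,3h]$. At most $h$ of these passages occur in updates, so at least $h$ occur in swaps. Each swap involves two lines. ∎

The next proof follows Dey (1998), with the changes needed for updates.

**Lemma 7 (Band bound).** $S_h=O(N^{4/3}h^{2/3})$.

*Proof.* For each $o\in[-h,h]$, keep one token of type $o$ on every line with $\pi\le o$. At a swap of offset $o$, pass the token from the line leaving this set to the line entering it. Create and destroy tokens as needed at updates. An update creates at most one token of each type, so there are at most $4N(2h+1)$ tokens in all.

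A token always passes to a line of smaller slope. Let $f_A$ be the pointwise minimum of the lines that carry token $A$. This concave function equals the current carrier during the token's life, the first carrier before it, and the last carrier after it.

Represent each line by the point (slope, intercept). For each swap counted by $S_h$, join the two corresponding points by a segment. This draws a simple graph with $S_h$ edges on points with no three collinear. Each edge belongs to the token passed at its swap.

An interior point of an edge of $A$ represents a strict convex combination $\ell$ of two consecutive carriers. Thus $\ell\ge f_A$, with equality exactly at the time of that swap. It follows that two crossing edges belong to different tokens $A,A'$. Their crossing gives a line $\ell\ge\max\{f_A,f_{A'}\}$ that touches $f_A$ and $f_{A'}$ at two different times. The difference $f_A-f_{A'}$ has opposite signs at these times. Charge the crossing to the pair $\{A,A'\}$ and the first zero of the difference between these times.

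For a fixed pair of tokens, $\ell$ determines the two swaps, so different crossings give different lines $\ell\ne\ell'$. On the interval between the touching times of $\ell$ we have $\ell\le\ell'$, because this holds at both endpoints. On the corresponding interval for $\ell'$ we have $\ell'\le\ell$. These intervals therefore have disjoint interiors, and no charge is repeated.

It remains to count the *meetings*: token pairs and times at which $f_A=f_{A'}$, although the two functions differ immediately before.

- If both tokens exist immediately before the meeting, their carriers cross there. A line carries at most $2h+1$ tokens at a time, so there are at most $(2h+1)^2\binom N2$ such meetings.
- Otherwise, one function follows its first or last carrier immediately before the meeting. A concave function has at most two meetings with a fixed line. There are thus at most eight such meetings per token pair.

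The drawing has $O(N^2h^2)$ crossings, and (T2) gives the claim. ∎

A bound for levels of full lines does not apply directly to the sweep, because of its updates. The next lemma supplies the transfer by passing from wide bands to narrow ones.

**Lemma 8 (Transfer from full lines).** *For every integer $m\ge1$,*
$$S_1\le2\,(480\,g(N))^m\,N^{1+1/m}.$$

*Proof.* Write $g=g(N)$ and $\rho=\lceil N^{1/m}\rceil\ge2$. Fix $1\le h\le N$ and put $\bar h=\rho h$. Cut the sweep after every $h$-th update and after every $\bar h^2$-th swap counted by $S_{3\bar h}$. This gives at most
$$1+3N/h+S_{3\bar h}/\bar h^2$$
pieces.

In one piece $P$, let $Y$ be the set of lines that ever satisfy $|\pi|\le\bar h$. Lemma 6 gives $|Y|\le10\bar h$. Since $h+1\le\bar h$, every swap counted by $S_h(P)$ involves two lines of $Y$. Let $Y'\subseteq Y$ consist of those alive throughout $P$. Then $|Y\setminus Y'|\le h$, so at most $10h\bar h$ of these swaps involve a line outside $Y'$.

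Each remaining swap, of offset $o$, is a vertex of the arrangement of the full lines $Y'$. Its level in that arrangement is
$$(\kappa-n_1)+o-1-n_2 .$$
Here $n_1$ counts the alive lines outside $Y$ with negative position, and $n_2$ counts the alive lines of $Y\setminus Y'$ below the vertex.

A line outside $Y$ never changes the sign of its position during $P$. Thus $\kappa-n_1$ is unchanged by swaps and changes by at most one per update. Also $|o|\le h$ and $0\le n_2\le h$. The level therefore takes at most $4h+1\le5h$ values, each at no more than $10\bar hg$ vertices. Altogether $S_h(P)\le60gh\bar h$.

Sum over the pieces and put $\varphi(h):=S_h/h$. Since $\bar h\le N\rho$,
$$\varphi(h)\le60g\big(4N\rho+3\varphi(3\rho h)\big)\le480g\max\{N\rho,\varphi(3\rho h)\}.$$
For $h\ge N$ we have $\varphi(h)\le N$, because there are fewer than $N^2$ swaps. Starting from $h=1$, at most $m$ applications of the recurrence reach this range. Hence $S_1\le(480g)^mN\rho$. ∎

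### 4.3 Turnover within blocks

Choose indices $1=l_0<l_1<\dots<l_p=q$, and call the $p$ intervals between consecutive chosen indices *blocks*. Adjacent blocks share an endpoint. A moving record is *unstable* in a block if it is alive throughout the block and belongs to some, but not all, of the block's sets $X_l$. The *turnover* is the number of unstable records, summed over the blocks.

**Theorem 9 (Turnover).** *The turnover is $O(Kp^{1/4})$. For every integer $m\ge1$, it is also*
$$O\big(K^{1+1/m}(480\,g(26K))^m\big).$$
*The implied constants are absolute.*

*Proof.* Treat the two signs separately. An unstable line passes between positions $0$ and $1$ during its block. A swap of offset zero causes two such passages, and an update causes at most one. The contribution of one sign is thus at most $2S_1+3N$, and Lemma 8 gives the second bound.

For the first bound, cut the sweep at the block boundaries and after every $h$-th update. There are at most $p+3N/h$ pieces. Each unstable line is counted by Lemma 6 in some piece of its block. By Lemma 7, the total is at most
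$$8hp+24N+2S_{3h}/h=O\big(hp+N+N^{4/3}h^{-1/3}\big).$$
Take $h=\lceil Np^{-3/4}\rceil$ and use $p\le N$. ∎

## 5 Simultaneous evaluation of separate multipliers

Theorem 9 does not cover static records. Their order never changes, so they can be handled by prefix sums. Among the moving records, the algorithm works on a core whose size is controlled by the turnover.

### 5.1 Selection within a core

**Lemma 10 (Core selection).** *After a single $\widetilde O(K)$-time preprocessing of the static records, any set $\mathcal C$ of $\mu$ moving records can be preprocessed in $\widetilde O(1+\mu)$ time for the following query. Given $l$ and $z'$, find the critical record for width $z'$ among the alive records that are static or in $\mathcal C$, together with the cost of the filling. If $z'$ is negative or at least the total width of these records, report that none exists. A query takes $\widetilde O(1+\sqrt\mu)$ expected time.*

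*If all input coefficients are integers of absolute value at most $\Lambda\ge1$, queries can be made deterministic at an additional factor $O(\log(2\Lambda))$.*

*Proof.* Build a balanced tree on the labels of $\mathcal C$, with a segment tree on the lifetimes at each node. At each segment-tree node, store the points (slope, intercept) of the price functions in structure (T3). Use the weight vectors $(1,w_e,c_e(0),\sigma_e)$. For static records, use sorted prefix sums in place of (T3).

A condition $\tau_e(\theta_l)\le t$ or $\tau_e(\theta_l)<t$ defines a halfplane. Hence, in $\widetilde O(1+\sqrt\mu)$ time, we obtain the number, width, and cost of the alive records that satisfy such a condition and have labels in a given range. A constant number of these queries gives the same sums for a $\prec_l$-interval restricted to a label range.

Maintain a $\prec_l$-interval containing the critical record. Draw a uniformly random member by choosing a random rank and searching the labels with counting queries. The width preceding that member shows whether it is critical, or on which side the critical record lies. As in randomized selection, $O(\log(2K))$ draws suffice in expectation.

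For integer data, an alive record has integer width at most $2\Lambda$ and integer cost of absolute value at most $3\Lambda$. Distinct prices therefore differ by at least $1/(4\Lambda^2)$. Bisection with width queries isolates the critical price in $O(\log(2\Lambda))$ steps. A binary search on labels then resolves ties. ∎

### 5.2 Blockwise expanding-core algorithm

Moving records outside the core are kept in two sets, In and Out. Each set has a balanced tree on labels with structure (T4) at every node. Its first and last records under $\prec_l$, including tie-breaking, can then be found in polylogarithmic time. We also maintain the total width $w(\mathrm{In})$ and the total affine cost of In.

**Algorithm 1.** Critical records at all thresholds.

*Input:* the records, a width $z\in[0,W)$, and an integer block length $1\le s\le q$.

1. Compute $e_1$ and $F_1$ by sorting. Put the moving records of $X_1$ in In, and put the other alive moving records in Out.
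2. Divide $[1,q]$ into $p=\lceil(q-1)/s\rceil$ blocks $[l^-,l^+]$ with $l^+-l^-\le s$. Perform steps 3–5 for each block, from left to right.
3. Let $\mathcal C$ consist of the moving records alive at some, but not all, indices of the block. Remove these records from In and Out. Declare $l^-+1,\dots,l^+$ pending.
4. For $\nu=0,1,\dots$, while some index is pending:
   - (a) For each pending $l$, move the $2^\nu$ last records of In and the $2^\nu$ first records of Out, under $\prec_l$, to $\mathcal C$. If a set has fewer records, move all of them.
   - (b) Build the structure of Lemma 10 for $\mathcal C$.
   - (c) For each pending $l$, query it with $z'=z-w(\mathrm{In})$. If it returns a record $e$ that follows all of In and precedes all of Out, *accept* $l$. Set $e_l=e$, obtain $F_l$ by adding the cost of In, and remove $l$ from the pending set.
5. Put each record of $\mathcal C$ alive at $l^+$ in In if it precedes $e_{l^+}$, and in Out otherwise.

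Define

$$
T(K,q):=\min\Big\{K+K^{4/5}q^{2/5},\ \ \min_{m\in\{1,2,\dots\}}K^{1+1/m}\big(480\,g(26K)\big)^m\Big\}.
$$

**Theorem 11 (Exact evaluation and complexity).** *For any cutoff $Z\in\mathbb R$, one can compute the set $\{k\in I:L(b_k)>Z\}$ in $\widetilde O(T(K,q))$ expected time and $\widetilde O(K)$ storage. For every other $k\in I$, the algorithm also returns a multiplier $\lambda_k\ge0$ and the value $D(\lambda_k,b_k)\le Z$. For integer data bounded by $\Lambda$, it can be made deterministic at an additional factor $O(\log(2\Lambda))$.*

*Proof.* If $Z<V$, all of $I$ exceeds the cutoff. If $Z\ge V+W$, take $\lambda_k=0$. Otherwise put $z=Z-V$. By Propositions 3 and 4, it suffices to analyze Algorithm 1.

*Correctness.* During step 4, all records in In and Out are alive throughout the block. If $l$ is accepted with record $e$, the predecessors of $e$ in the full order are In together with its static and core predecessors. Thus $e$ is the true critical record.

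The sets In and Out only shrink during step 4, so the acceptance condition for $l^+$ still holds at step 5. After that step, In consists of the moving records of $X_{l^+}$, and Out consists of the other alive moving records. Every block therefore starts in the state described in step 1, with $l^-$ in place of $1$.

*Size of the core.* If the true critical record $e_l$ follows all of In and precedes all of Out, the query returns it and $l$ is accepted. In particular, every index is accepted once both sets are empty. Each block thus has $O(\log(2K))$ rounds.

Suppose $l$ is not accepted in round $\nu$. Then one of two cases holds.

- Some record still in In satisfies $e\succeq_l e_l$. Exactly $2^\nu$ records were removed from In for $l$ in this round, and all follow $e$. They lie in $X_{l^-}\setminus X_l$.
- Some record still in Out satisfies $e\preceq_l e_l$. Exactly $2^\nu$ records were removed from Out for $l$ in this round, and all precede $e$. They lie in $X_l\setminus X_{l^-}$.

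In either case, $2^\nu$ unstable records entered the core for $l$ in this round. Charge to them the at most $4\cdot2^\nu$ records moved for $l$ in the next round. A record enters the core at most once per block, so it receives a charge of at most four.

Round zero moves at most $2s$ records. If step 3 supplies $\mu_0$ records and the block has $u$ unstable records, the final core size is therefore
$$\mu\le\mu_0+2s+4u .$$
A record contributes to $\mu_0$ in at most two blocks, so these terms sum to at most $12K$.

*Running time.* By Lemma 10, a block takes $\widetilde O(\mu+s+s\sqrt\mu)=\widetilde O(\mu+s^2)$ expected time. The total is

$$
\widetilde O\big(K+\text{turnover}+ps^2\big).\tag{3}
$$

If $q\le\sqrt K$, take $s=q$. There is at most one block, and (3) is $\widetilde O(K)$.

Otherwise take $s=\lceil K^{4/5}q^{-3/5}\rceil\le q$. Since $q\le K+1$, we have $s=\Theta(K^{4/5}q^{-3/5})$ and $p=O(q^{8/5}K^{-4/5})$. Both $Kp^{1/4}$ and $ps^2$ are then $O(K^{4/5}q^{2/5})$. The first bound of Theorem 9 gives the first term of $T$.

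With $s=1$, the second bound of Theorem 9 gives the second term. Running the two choices of $s$ in alternation attains the minimum. All stored structures have size $\widetilde O(K)$, and Lemma 10 is the only source of randomness. ∎

## 6 Exact certification

A standard random search over the candidates (see, e.g., Chan, 1999) turns the cutoff test into an optimization algorithm.

**Theorem 12 (Exact threshold-disjunctive certificate).** *Let $I\subseteq\mathcal F$ contain $q\ge1$ indices. An always-correct randomized algorithm computes $M(I)$, a threshold and LP solution attaining it, and multipliers $\lambda_k\ge0$ with*
$$\max_{k\in I}D(\lambda_k,b_k)=M(I).$$
*It uses $\widetilde O(T(K,q))$ expected time and $\widetilde O(K)$ storage. In particular:*

1. *$M$ is computed in $\widetilde O(K+K^{4/5}B^{2/5})\le\widetilde O(K^{6/5})$ expected time.*
2. *$M(I)$ is computed in $\widetilde O(K)$ expected time whenever $|I|\le\sqrt K$.*
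3. *If (HL) holds, $M$ is computed in $K^{1+o(1)}$ expected time.*

*For integer coefficients of absolute value at most $\Lambda$, the same bounds hold deterministically with an additional factor $O(\log^2(2\Lambda))$.*

*Proof.* Start with candidate set $I$. Draw a uniformly random candidate $k$, compute $Z=L(b_k)$ by (T1), and apply Theorem 11. Replace the candidate set by the indices whose value exceeds $Z$, and repeat.

Each round at least halves the candidate set with probability at least $1/2$. The expected number of rounds is therefore $O(\log(2q))$, and the time bound of Theorem 11 holds for each round conditionally on the past. When no candidate remains, $Z=M(I)$ and the last test has produced multipliers with $D(\lambda_k,b_k)\le M(I)$. Weak duality gives equality at a maximizing threshold.

Claims 1 and 2 follow from the first term of $T$ and (T1). Under (HL), the second term is at most $K^{1+1/m+o(1)}$ for every fixed $m$. This proves claim 3.

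Now suppose the data are integers. A vertex of a fixed-threshold LP is integral, or it mixes two options of one group and makes the resource constraint tight. Thus each $L(b_k)$ is rational with denominator at most $3\Lambda$, and distinct values differ by at least $1/(9\Lambda^2)$.

Use the deterministic test to bisect $(V-1,V+W]$, maintaining an interval $(Z^-,Z^+]$ that contains $M(I)$. After $O(\log(2K\Lambda))$ tests, its length is below $1/(9\Lambda^2)$. Every threshold with value above $Z^-$ is then optimal. Solve one such LP and run a final test at its value. ∎

**Corollary 13 (Integer integration).** *Let $\Delta:=\max_i(\max_jv_{ij}-\min_jv_{ij})$. Within the time bounds of Theorem 12, one can find a robust-feasible selection of value at least $M-\Delta$. For any incumbent, one can also list exactly the thresholds whose LP bound exceeds its value.*

*Proof.* Apply the one-group rounding of Shao (2026a) at a maximizing threshold. If the optimal vertex mixes two options, keep the one with larger $r_{ij}$. This preserves feasibility and loses at most $\Delta$. The second claim is Theorem 11. ∎

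### 6.1 Scope and limitations

The results concern exact arithmetic, and no computational study is reported. The logarithmic factors have not been optimized, so the group-envelope search may be faster on instances where it discards most intervals early. The algorithm finds the maximum LP value and compares every threshold with a cutoff, but it does not output every individual value $L(b_k)$. Only claim 3 of Theorem 12, and the corresponding bound in Corollary 13, depend on (HL).

## 7 Conclusion

Separate multipliers close the minimax gap of the group-envelope bound and can be computed together. This lowers the worst-case cost of the exact threshold-disjunctive certificate from quadratic to $\widetilde O(K^{6/5})$. Under the announced halving-line bound, the exponent is one, which is optimal because the input must be read. An $\widetilde O(K)$ algorithm remains open, as does a deterministic algorithm with the present bounds for arbitrary real data.

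## References

Agarwal, P. K., Aronov, B., Chan, T. M., and Sharir, M. (1998). On levels in arrangements of lines, segments, planes, and triangles. *Discrete & Computational Geometry*, 19, 315–331.

Agarwal, P. K., Gao, J., and Guibas, L. J. (2002). Kinetic medians and kd-trees. *Proceedings of ESA 2002*.

Ajtai, M., Chvátal, V., Newborn, M. M., and Szemerédi, E. (1982). Crossing-free subgraphs. *Annals of Discrete Mathematics*, 12, 9–12.

Balas, E. and Zemel, E. (1980). An algorithm for large zero-one knapsack problems. *Operations Research*, 28, 1130–1154.

Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming*, 98, 49–71.

Büsing, C., Gersing, T., and Koster, A. M. C. A. (2023). A branch and bound algorithm for robust binary optimization with budget uncertainty. *Mathematical Programming Computation*, 15, 269–326.

Chan, T. M. (1999). Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 22, 547–567.

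Chan, T. M. and Zheng, D. W. (2022). Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *Proceedings of SODA 2022*, 190–210.

Dey, T. K. (1998). Improved bounds for planar k-sets and related problems. *Discrete & Computational Geometry*, 19, 373–382.

Dyer, M. E. (1984). An O(n) algorithm for the multiple-choice knapsack linear program. *Mathematical Programming*, 29, 57–63.

Edelsbrunner, H. and Welzl, E. (1986). Constructing belts in two-dimensional arrangements with applications. *SIAM Journal on Computing*, 15, 271–284.

Gu (2026). Announced $n^{1+o(1)}$ upper bound for planar halving lines. Cited as reported in *A polynomial lower bound for halving pseudolines*, arXiv:2612.34200.

Holzhauser, M. and Krumke, S. O. (2017). An FPTAS for the knapsack problem with parametric weights. arXiv:1703.06048.

Lee, T. and Kwon, C. (2014). A short note on robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR*, 12, 373–378.

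Matoušek, J. (1992). Efficient partition trees. *Discrete & Computational Geometry*, 8, 315–334.

OpenAI (2026). A power saving for planar halving lines. Preprint, github.com/openai/math.

Overmars, M. H. and van Leeuwen, J. (1981). Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23, 166–204.

Pisinger, D. (1995). An expanding-core algorithm for the exact 0–1 knapsack problem. *European Journal of Operational Research*, 87, 175–187.

Shao, Z. Y. E. (2026a). A certifying MCKP framework for Γ-robust discrete pricing. arXiv:2603.18653.

Shao, Z. Y. E. (2026b). Simultaneous group-envelope bounds for Γ-robust multiple-choice knapsack problems. arXiv:2608.08861.

Sinha, P. and Zoltners, A. A. (1979). The multiple-choice knapsack problem. *Operations Research*, 27, 503–515.
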